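\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}{Assumption}[section]
\numberwithin{equation}{section}

\newcommand{\X}{\mathcal{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\KL}{\mathsf{d}_{KL}}
\newcommand{\dK}{\mathsf{d}_{K}}
\newcommand{\vt}{\vartheta}

\begin{document}

\begin{center}
{\large\bf A Short Proof of Existence and Convergence of\\
Bayesian Distributionally Robust Nash Equilibria}\\[3mm]
Claude. Autonomous unpublished manuscript
\end{center}

\noindent{\bf Abstract:}
Liu, Su and Xu~\cite{LSX} introduced the Bayesian distributionally robust Nash equilibrium (BDRNE) and stated an existence theorem and a convergence theorem for it. We give short, self-contained arguments for both. For existence we use conditioning, Jensen's inequality and Brouwer's theorem, with no topology on the ambiguity sets, no duality and no set-valued analysis. For bounded payoffs this proves the existence theorem as stated. For unbounded payoffs we show that the stated theorem is false. We prove it under two integrability conditions which the original argument also needs, and neither of which can be dropped. The convergence theorem is proved under a subset of its original hypotheses.

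\medskip\hrule

\section{Introduction}

In the games studied here, player $j\in\{1,\dots,n\}$ selects $x_j\in\X_j\subset\R^{n_j}$ and then receives $u_j(x,\xi)$. The profile $x=(x_j,x_{-j})$ lies in $\X:=\X_1\times\cdots\times\X_n$, and $\xi\in\Xi\subset\R^l$ is a random vector whose law is unknown. The player models this law by a family $\{Q_\theta:\theta\in\Theta_j\}$ with densities (or mass functions) $f_\theta$, where $\Theta_j$ is a Borel set in a Euclidean space. After $N_j$ observations, the player holds a posterior distribution $\mu_j^{N_j}$ on $\Theta_j$.

As protection against misspecification, Shapiro et al.~\cite{SZL} replace each $Q_\theta$ by a Kullback--Leibler (KL) ball. In the form used in~\cite{LSX}, this is
\[
\Q_j^\theta:=\big\{Q\in\M_j:\KL(Q\|Q_\theta)\le\epsilon_j\big\},
\qquad
\KL(Q\|Q_\theta):=\E_Q\big[\ln(q/f_\theta)\big].
\]
Here $\epsilon_j\ge0$, $q$ is the density of $Q$, and the divergence is $+\infty$ unless $Q\ll Q_\theta$. The class $\M_j$ consists of the probability measures that integrate $\|\xi\|$ and a given measurable function $\eta_j\ge 0$. With $N:=(N_1,\dots,N_n)$, put
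\[
v_j(x,\theta):=\inf_{Q\in\Q_j^\theta}\E_Q[u_j(x,\xi)],
\qquad
\vt_j^N(x):=\int_{\Theta_j}v_j(x,\theta)\,\mu_j^{N_j}(d\theta).
\]

\begin{definition}[BDRNE and BANE \cite{LSX}]\label{def}
A profile $x\in\X$ is a BDRNE if $\vt_j^N(x)\ge\vt_j^N(y_j,x_{-j})$ for all $j$ and all $y_j\in\X_j$. When every $\epsilon_j$ is zero, it is called a Bayesian average Nash equilibrium (BANE).
\end{definition}

The main results of Liu et al.\ are that a BDRNE exists \cite[Theorem~2.2]{LSX} and that these equilibria converge as the samples grow \cite[Theorem~2.6]{LSX}. Their route starts from an error bound for the KL constraint in the Kantorovich distance. It continues through weak compactness of the balls, Hausdorff continuity of $\theta\mapsto\Q_j^\theta$, and the theorems of Berge and Kakutani. Their convergence proof also needs a Lipschitz stability theorem for parametric programs.

We know of no other proof for this model, but several works are close. Shapiro et al.~\cite[Proposition~2.1]{SZL} obtain measurability of the worst-case value in $\theta$ from duality and normal integrands. For games without a posterior average, Liu et al.~\cite{LXYZ} study existence and Sun and Xu~\cite{SX} study convergence. Bauso et al.~\cite{BGT} treat divergence balls, taking continuity of a dual objective as a hypothesis. Gangwani and Sinha~\cite{GS} give a short existence proof for distributionally robust games with finitely many actions. Different Bayesian equilibrium models are analyzed in~\cite{MCC,TX}.

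This paper contributes the following.
\begin{itemize}
\item \textbf{Existence.} We bypass the stability theory of the ambiguity sets. It is enough that $v_j$ be measurable in $\theta$ and continuous in $x$. The first property follows by conditioning on one event, and the second from Jensen's inequality.

\item \textbf{Assumptions.} For unbounded payoffs, the hypotheses printed in~\cite{LSX} do not imply existence. We identify two conditions that the original argument uses tacitly, and give a game that has no equilibrium when either is omitted.

\item \textbf{Convergence.} We pass to the limit directly in the equilibrium inequality. For the error estimate of~\cite{LSX}, one chain of inequalities shows that its hypotheses force the error to be zero.
\end{itemize}

The tools are classical. The fixed point argument is that of Nikaid\^o and Isoda~\cite{NI}. Inequality~\eqref{eq:ent} below is the elementary half of the Donsker--Varadhan formula~\cite{DV}, which \cite{LSX} uses only to bound $v_j$. The link between exponential moments and continuity of expectations on KL balls is known in large deviations, see Schied~\cite{Sch} and Lacker~\cite{Lac}, and has a counterpart for risk measures, see Owari~\cite{Owa}. Mixing a distribution with the nominal one is the usual Slater device and also appears in~\cite{LSX}.

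Section~\ref{sec:ex} contains the whole existence proof. Section~\ref{sec:as} examines its assumptions, Section~\ref{sec:co} treats convergence, and Section~\ref{sec:end} concludes.

\section{BDRNE}

We use two elementary properties of the divergence. First, $\KL(\cdot\|Q_\theta)$ is convex. Second, if $\KL(Q\|Q_\theta)<\infty$ then $\ln(q/f_\theta)$ is $Q$-integrable, because its negative part is at most $f_\theta/q$.

\subsection{Existence of BDRNE}\label{sec:ex}

Fix the samples, and hence the posteriors.

\begin{assumption}\label{A1}
For each $j$:
\begin{itemize}
\item[(a)] $u_j$ is continuous, and concave in $x_j$;
\item[(b)] $\X_j$ is nonempty, convex and compact;
\item[(c)] $|u_j(x,\xi)|\le\eta_j(\xi)$ on $\X\times\Xi$;
\item[(d)] $Q_\theta\in\M_j$ for every $\theta\in\Theta_j$;
\item[(e)] $f_\theta(\xi)$ is continuous in $\theta$ for every $\xi$.
\end{itemize}
\end{assumption}

\begin{assumption}\label{A2}
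For each $j$:
\begin{itemize}
\item[(a)] if $\epsilon_j>0$, then for $\mu_j^{N_j}$-almost every $\theta$,
\begin{equation}\label{eq:tail}
\sup_{x\in\X}\E_{Q_\theta}\big[e^{t|u_j(x,\xi)|}\big]<\infty\quad\text{for all }t>0;
\end{equation}
\item[(b)] $\sup_{x\in\X}|v_j(x,\cdot)|$ is bounded above by a $\mu_j^{N_j}$-integrable function.
\end{itemize}
\end{assumption}

Assumption~\ref{A1} is \cite[Assumption~2.1]{LSX}, where nonemptiness and convexity of $\X_j$ are implicit. Assumption~\ref{A2} holds automatically when the payoffs are bounded. Its role for unbounded payoffs is the subject of Section~\ref{sec:as}.

\begin{proposition}[Well-definedness and continuity]\label{prop:wd}
Let Assumption~\ref{A1} hold.
\begin{itemize}
\item[(i)] If $g$ is integrable under every $Q\in\M_j$, then $\theta\mapsto\inf_{Q\in\Q_j^\theta}\E_Q[g]$ is Borel measurable. In particular, so is $v_j(x,\cdot)$.
\item[(ii)] If Assumption~\ref{A2} also holds, then $\vt_j^N$ is finite and continuous on $\X$, and concave in $x_j$.
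\end{itemize}
\end{proposition}

\noindent\textbf{Proof.} We omit the index $j$.

\underline{Part (i)}. If $\epsilon=0$, the function is $\int gf_\theta\,d\xi$ and Fubini's theorem applies. For $\epsilon>0$ we show that it is upper semicontinuous. Replacing $Q$ by $(1-s)Q+sQ_\theta$ with $s\downarrow0$, we may restrict the infimum to those $Q\in\M$ with $\KL(Q\|Q_\theta)<\epsilon$. Fix such a $Q$, and choose $\delta>0$ with $\KL(Q\|Q_\theta)+\delta<\epsilon$. Given $\theta_k\to\theta$, let
\[
A_k:=\{\xi: f_{\theta_k}(\xi)\ge e^{-\delta}f_\theta(\xi)\}.
\]
Since $f_\theta>0$ $Q$-almost surely, Assumption~\ref{A1}(e) gives $\mathbf 1_{A_k}\to1$ $Q$-almost surely. So $R_k:=Q(\cdot\mid A_k)\in\M$ is defined for large $k$. By dominated convergence, $\E_{R_k}[g]\to\E_Q[g]$ and
\[
\KL(R_k\|Q_{\theta_k})\le\E_{R_k}\big[\ln(q/f_\theta)\big]+\delta-\ln Q(A_k)
\longrightarrow\KL(Q\|Q_\theta)+\delta<\epsilon .
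\]
Hence $R_k\in\Q^{\theta_k}$ for large $k$, and $\limsup_k\inf_{R\in\Q^{\theta_k}}\E_R[g]\le\E_Q[g]$. Now take the infimum over $Q$.

\underline{Part (ii)}. If $\KL(Q\|Q_\theta)\le\epsilon$, $h\ge0$ and $t>0$, Jensen's inequality gives
\begin{equation}\label{eq:ent}
t\,\E_Q[h]-\epsilon\le\E_Q\big[\ln(e^{th}f_\theta/q)\big]\le\ln\E_{Q_\theta}\big[e^{th}\big].
\end{equation}
Let $x^k\to x$ and $h_k:=|u(x^k,\cdot)-u(x,\cdot)|$, so that $h_k\to0$ pointwise. For almost every $\theta$ the function $v(\cdot,\theta)$ is finite, and
\begin{equation}\label{eq:diff}
|v(x^k,\theta)-v(x,\theta)|\le\sup_{Q\in\Q^\theta}\E_Q[h_k].
\end{equation}
If $\epsilon=0$, the right side tends to zero because $h_k\le2\eta$. If $\epsilon>0$, then \eqref{eq:tail} and the Cauchy--Schwarz inequality show that the sequence $e^{th_k}$ is bounded in $L^2(Q_\theta)$. It is thus uniformly integrable, and $\E_{Q_\theta}[e^{th_k}]\to1$. By \eqref{eq:ent}, the right side of \eqref{eq:diff} has upper limit at most $\epsilon/t$ for every $t>0$, so it again tends to zero.

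By Part~(i), Assumption~\ref{A2}(b) and dominated convergence, $\vt^N$ is finite and $\vt^N(x^k)\to\vt^N(x)$. Finally, expectations and infima preserve concavity.
\hfill$\Box$

\begin{theorem}[Existence of an equilibrium]\label{thm:ex}
Let Assumptions~\ref{A1} and~\ref{A2} hold, and put $\phi^N(y,x):=\sum_{j=1}^n\vt_j^N(y_j,x_{-j})$.
\begin{itemize}
\item[(i)] A profile $x$ is a BDRNE if and only if it maximizes $\phi^N(\cdot,x)$ over $\X$.
\item[(ii)] A BDRNE exists.
\end{itemize}
\end{theorem}

\noindent\textbf{Proof.}
\underline{Part (i)}. The $j$th summand is finite and depends on $y$ only through $y_j$. So the sum is maximal on the product $\X$ exactly when every summand is maximal.

\underline{Part (ii)}. We follow~\cite{NI}. The function $\psi(y,x):=\phi^N(y,x)-\phi^N(x,x)$ is concave in $y$ and continuous in $x$. Suppose that there is no BDRNE. By Part~(i), the relatively open sets $\{x:\psi(y,x)>0\}$, $y\in\X$, cover $\X$. Choose $y^1,\dots,y^m$ giving a finite subcover, and define
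\[
w_i(x):=\max\{\psi(y^i,x),0\},\qquad
F(x):=\frac{\sum_iw_i(x)\,y^i}{\sum_iw_i(x)} .
\]
By Brouwer's theorem, the continuous self-map $F$ of the compact convex set $\X$ has a fixed point $x$. Concavity then gives the contradiction
\[
0=\psi(F(x),x)\ge\frac{\sum_iw_i(x)^2}{\sum_iw_i(x)}>0. \tag*{$\Box$}
\]

The formula for $\phi^N$ in \cite{LSX} also writes the inner infimum as a minimum. We keep the infimum that defines the model, and never need it to be attained.

\subsection{Relation to the original assumptions}\label{sec:as}

Assumption~2.1(c) of \cite{LSX} asks that $\E_Q[\eta_j]<\infty$ without specifying $Q$. Suppose first that all probability measures on $\Xi$ are meant. Then $\eta_j$ is bounded, since otherwise we could put masses $2^{-k}$ at points where $\eta_j\ge2^k$. Assumption~\ref{A2} is then automatic, and Theorem~\ref{thm:ex} gives \cite[Theorem~2.2]{LSX} with no added hypothesis.

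However, \cite{LSX} expressly allows unbounded $\eta_j$, and in that case its argument needs Assumption~\ref{A2} as well. The Kakutani step there rests on continuity of $\vt_j^N$ in the whole profile $x$, and the tools offered for continuity are Berge's theorem and dominated convergence. The latter requires the majorant in Assumption~\ref{A2}(b). The former requires continuity of $(x,Q)\mapsto\E_Q[u_j(x,\xi)]$, which implies Assumption~\ref{A2}(a) by the next proposition.

Both the proposition and the example after it use one consequence of convexity: if $P(A)>0$ and $0\le p\le1$, then
\begin{equation}\label{eq:mix}
\KL\big((1-p)P+pP(\cdot\mid A)\,\big\|\,P\big)\le p\ln\frac1{P(A)} .
\end{equation}

\begin{proposition}[Berge's hypothesis implies the tail condition]\label{prop:nec}
Let Assumption~\ref{A1} hold, with $\epsilon_j>0$, and fix $\theta\in\Theta_j$. Give $\Q_j^\theta$ the topology of weak convergence. If $(x,Q)\mapsto\E_Q[u_j(x,\xi)]$ is continuous on $\X\times\Q_j^\theta$, then \eqref{eq:tail} holds.
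\end{proposition}

\noindent\textbf{Proof.}
Write $P:=Q_\theta$ and suppose that \eqref{eq:tail} fails for some $t$. Then the bound $\sup_xP(|u_j(x,\xi)|>r)\le2e^{-2tr}$ cannot hold for all large $r$. So for $w=u_j$ or $w=-u_j$ there are $r_k\to\infty$ and $x^k\in\X$ such that $A_k:=\{w(x^k,\xi)>r_k\}$ satisfies $P(A_k)\ge e^{-2tr_k}$. Passing to a subsequence, we may assume that $x^k\to x$ and $p_k:=\epsilon_j/(2tr_k)\le1$.

The measure $R_k:=(1-p_k)P+p_kP(\cdot\mid A_k)$ belongs to $\Q_j^\theta$ by \eqref{eq:mix}, and $R_k\to P$ weakly because $p_k\to0$. But
\[
\E_{R_k}[w(x^k,\xi)]\ge(1-p_k)\E_P[w(x^k,\xi)]+p_kr_k\longrightarrow\E_P[w(x,\xi)]+\frac{\epsilon_j}{2t},
\]
which contradicts continuity.
\hfill$\Box$

\medskip
Without either half of Assumption~\ref{A2}, existence itself can fail.

\begin{example}[Nonexistence]\label{ex}
Take two players with $\X_1=\X_2=[0,1]$, $\Xi=[0,\infty)$ and $\epsilon_1=\epsilon_2=1$, who share a parametric family and a posterior $\mu$. Writing $a_+:=\max\{a,0\}$, let
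\[
h(y,\xi):=\min\{(\xi-1/y)_+,\,1/y\}\ \text{ for }y>0,\qquad h(y,\xi):=0\ \text{ for }y\le0.
\]
This function is continuous on $\R^2$, since it vanishes near each point $(0,\xi)$. Set
\[
u_1(x,\xi):=x_1\big(\tfrac14-h(x_2,\xi)\big),\qquad
u_2(x,\xi):=-(x_1-x_2)^2,\qquad \eta_j(\xi):=1+\xi .
\]
Assumption~\ref{A1}(a)--(c) holds, and both families below satisfy (d) and (e). We have
\[
\vt_1^N(x)=x_1\big(\tfrac14-H(x_2)\big),\qquad
H(y):=\int\sup_{Q\in\Q_1^\theta}\E_Q[h(y,\xi)]\,\mu(d\theta),
\]
where $H$ is finite and $H(0)=0$. We show in each case that $H>\frac14$ on $(0,1]$. Then player~1's only best reply is $x_1=1$ if $x_2=0$, and $x_1=0$ if $x_2>0$. Player~2's only best reply is $x_2=x_1$. Hence there is no BDRNE.

\smallskip
\emph{Case 1: Assumption~\ref{A2}(b) holds.} Let $f_\theta(\xi)=\theta e^{-\theta\xi}$ for $\theta\in[\frac12,1]$, with any prior and any sample. Inequality~\eqref{eq:ent} with $t=\frac14$ gives $\E_Q[\xi]\le4(1+\ln2)$ whenever $\KL(Q\|Q_\theta)\le1$. Thus $\E_Q[\eta_j]$ is bounded uniformly over all the balls, and $v_j$ is bounded. For $y\in(0,1]$, the measure
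\[
Q:=(1-\tfrac y2)\,Q_\theta+\tfrac y2\,Q_\theta(\cdot\mid\xi>2/y)
\]
lies in $\Q_1^\theta$ by \eqref{eq:mix}, and $\E_Q[h(y,\xi)]\ge\frac y2\cdot\frac1y$. So $H(y)\ge\frac12$.

\smallskip
\emph{Case 2: Assumption~\ref{A2}(a) holds.} Let $b(\xi):=6(\xi(1-\xi))_+$ and $f_\theta(\xi):=\frac12b(\xi)+\frac12b(\xi-\theta)$ for $\theta\ge1$, with prior density $\theta^{-2}$. Each $Q_\theta$ has bounded support, so \eqref{eq:tail} holds. Take a sample lying in $(0,1)$. Its likelihood does not depend on $\theta$, so $\mu$ is the prior. Since $h$ is nonnegative and nondecreasing in $\xi$, the choice $Q=Q_\theta$ gives, for $y\in(0,1]$,
\[
H(y)\ge\frac12\int_1^\infty h(y,\theta)\frac{d\theta}{\theta^2}
=\frac12\int_{1/y}^{2/y}\frac{ds}{s}=\frac{\ln2}2>\frac14 .
\]
\end{example}

In both cases $u_j\le\frac14$, and $u_j(x,\cdot)$ is bounded for each $x$. The example therefore also meets the one-sided integrability condition of \cite[Proposition~2.1(iii)]{LSX} and the pointwise exponential moment condition of \cite[Section~2.4]{LSX}. Adding those conditions does not restore existence.

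\subsection{Convergence of BDRNE and BANE}\label{sec:co}

Now let $N$ run through a sequence with $\min_jN_j\to\infty$, and let $\dK$ denote the Kantorovich distance. The hypotheses of the next theorem are among those of \cite[Theorem~2.6]{LSX}. In particular, that theorem assumes compactness of $\Theta_j$, joint continuity of $v_j$ and convergence of the posteriors, through the conditions of \cite[Proposition~2.5]{LSX}. We do not use Assumption~\ref{A2}. We argue along a fixed sample path, so almost sure hypotheses give almost sure conclusions.

\begin{theorem}[Convergence of BDRNE]\label{thm:co}
Let Assumption~\ref{A1} hold. For each $j$, let $\Theta_j$ be compact, let $v_j$ be finite and continuous on $\X\times\Theta_j$, and let $\dK(\mu_j^{N_j},\mu_j^\infty)\to0$ for a probability measure $\mu_j^\infty$ on $\Theta_j$. Let $x^\infty$ be a cluster point of a sequence of BDRNE $x^N$.
\begin{itemize}
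\item[(i)] $x^\infty$ is a BDRNE of the game with posteriors $\mu_1^\infty,\dots,\mu_n^\infty$.

\item[(ii)] Suppose that $|u_j(x,\xi)-u_j(x',\xi)|\le\kappa_j(\xi)\|x-x'\|$ for measurable $\kappa_j\ge0$, and put
\[
K_j(\theta):=\sup_{Q\in\Q_j^\theta}\E_Q[\kappa_j],\qquad
\kappa_N':=\sum_{j=1}^n\int K_j\,d\mu_j^{N_j}.
\]
Suppose also that, for some $\gamma>0$ and $\nu\in(0,1)$,
\begin{equation}\label{eq:growth}
\phi^N(x^N,x^N)-\phi^N(y,x^N)\ge\gamma\|y-x^N\|^\nu\quad\text{for all }y\in\X.
\end{equation}
If $\|x^N-x^\infty\|\le(\gamma/(2\kappa_N'))^{1/(1-\nu)}$, then $x^N=x^\infty$. In particular, for any $C_1>0$,
\begin{equation}\label{eq:rate}
\|x^N-x^\infty\|\le\Big(\frac{4C_1}{\gamma}\sum_{j=1}^n\dK(\mu_j^{N_j},\mu_j^\infty)\Big)^{1/\nu}.
\end{equation}

\item[(iii)] Suppose that $|\ln f_\theta(\xi)-\ln f_{\theta'}(\xi)|\le\varrho\|\theta-\theta'\|$ on each $\Theta_j$. If $\kappa_N'$ is finite for one $N$, then it is bounded uniformly in $N$ and in the samples.
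\end{itemize}
\end{theorem}

Inequality~\eqref{eq:rate} is the estimate of \cite[Theorem~2.6(ii)]{LSX}. That statement ends with the clause that $\kappa_N'$ is bounded. If the clause is a hypothesis, we do not need it. If it is a conclusion, Part~(iii) supplies it once $\kappa_N'$ is finite, as is tacit in~\cite{LSX}.

\medskip
\noindent\textbf{Proof.}
\underline{Part (i)}. Pass to a subsequence with $x^N\to x^\infty$. Fix $j$ and $y_j\in\X_j$. The function $G(x,\theta):=v_j(x,\theta)-v_j(y_j,x_{-j},\theta)$ is uniformly continuous on $\X\times\Theta_j$, and $\mu_j^{N_j}\to\mu_j^\infty$ weakly. Therefore
\begin{align*}
0\le\int G(x^N,\cdot)\,d\mu_j^{N_j}
&\le\sup_\theta|G(x^N,\theta)-G(x^\infty,\theta)|+\int G(x^\infty,\cdot)\,d\mu_j^{N_j}\\
&\longrightarrow\int G(x^\infty,\cdot)\,d\mu_j^\infty .
\end{align*}
This is the inequality of Definition~\ref{def} for the limit game.

\underline{Part (ii)}. To see that $K_j$ is measurable, apply Proposition~\ref{prop:wd}(i) to $-\min\{\kappa_j,m\}$ and let $m\to\infty$. If $\kappa_N'=\infty$, the assumed bound already reads $x^N=x^\infty$. Otherwise, \eqref{eq:growth} and the bound $|v_j(x,\theta)-v_j(x',\theta)|\le K_j(\theta)\|x-x'\|$ give
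\begin{equation}\label{eq:chain}
\gamma\|y-x^N\|^\nu\le\phi^N(x^N,x^N)-\phi^N(y,x^N)\le\kappa_N'\|y-x^N\|\quad\text{for all }y\in\X.
\end{equation}
With $y=x^\infty$ and $d:=\|x^N-x^\infty\|$, we get $\gamma d^\nu\le\kappa_N'd\le\frac12\gamma d^\nu$. Hence $d=0$.

\underline{Part (iii)}. For each $j$ choose $\theta_0$ with $K_j(\theta_0)<\infty$, and put $\delta:=\varrho\operatorname{diam}\Theta_j$, so that $f_\theta\le e^\delta f_{\theta_0}$. If $\epsilon_j=0$, then $K_j\le e^\delta K_j(\theta_0)$. If $\epsilon_j>0$, every $Q\in\Q_j^\theta$ has $\KL(Q\|Q_{\theta_0})\le\epsilon_j+\delta$. By convexity, $sQ+(1-s)Q_{\theta_0}\in\Q_j^{\theta_0}$ for $s:=\epsilon_j/(\epsilon_j+\delta)$, whence $K_j\le K_j(\theta_0)/s$. So each $K_j$ is bounded.
\hfill$\Box$

\medskip
Zero radii are allowed throughout, so the theorem includes the convergence of BANE \cite[Corollary~2.7]{LSX}.

\section{Concluding remarks}\label{sec:end}

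The existence proof uses only two facts about KL balls. A strictly feasible distribution, conditioned on an event of probability close to one, is feasible for nearby parameters. Expectations over a ball are controlled by exponential moments at its center.

The proof of Theorem~\ref{thm:co}(ii) also shows how restrictive the growth condition of~\cite{LSX} is. If $\nu<1$ and $\kappa_N'<\infty$, then \eqref{eq:chain} makes $x^N$ an isolated point of $\X$, so the convex set $\X$ is a single point. An informative rate of convergence needs a different condition, and we do not claim one here. The qualitative convergence in Theorem~\ref{thm:co}(i) needs neither a growth condition nor a Lipschitz condition.

\end{document}
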